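\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myrule}{Rule}
\newenvironment{proof}{\par\noindent{\bf Proof: }}{\nopagebreak\hfill\rule{1ex}{0.8em}\par\medskip}

\newcommand{\sss}{\{-1,0,+1\}}
\newcommand{\bcpp}{\mbox{\rm BCPP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Thresholds in the Number of Traders for Predicting\\
a Model Stock Market from Plausible Price Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aspnes, Fischer, Fischer, Kao, and Kumar introduced a market model in
which $m$ traders draw their strategies at random from a list of $h$.
They showed that the next price movement is easy to predict for
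constant $h$ and $m\to\infty$ when prices move by fixed increments,
and that prediction is \bcpp-complete when each strategy has at most
one trader. This paper locates the transition between these cases. We
take the strategies to be equally likely and consider the worst case
over \emph{plausible} price histories, those of probability at least
$m^{-h^2}$. Fix any $\delta\in(0,1)$. With fixed increments,
bounded-error prediction takes randomized polynomial time if
$m\ge h^{h+11}$, and is \bcpp-complete if
$h^\delta\le m\le h^{h-h^{4/5}}$. The threshold is therefore
$m=((1+o(1))h)^h$. With proportional increments, prediction takes
randomized polynomial time already if $m\ge2^{\delta h}$, and is
\bcpp-complete if $h^\delta\le m\le2^{h^{1-\delta}}$. Under the
randomized Exponential Time Hypothesis, it needs superpolynomial time
for every efficiently computable nondecreasing $m(h)$ between $h^{20}$
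and $2^{o(h)}$.
\end{abstract}

\section{Introduction}

Whether past prices reveal anything about future prices is a question
as old as mathematical finance \cite{Bachelier,Fama}. Aspnes, Fischer,
Fischer, Kao, and Kumar \cite{AFFKK} turned it into a question about
computation. In their model, each of $m$ traders secretly adopts one
of $h$ publicly known strategies. The price moves either by a fixed
increment (FI) in the direction of the net demand, or by an increment
proportional to it (PI). Later authors have related computational
hardness to market efficiency and to the pricing of derivatives in
other models \cite{Maymin,ABBG,BP}.

The main finding of \cite{AFFKK} is a contrast between two extremes.
If $h$ is constant, the FI rule is used, and the price history has
positive probability in the limit $m\to\infty$, then the limiting
probability of a rise can be approximated in polynomial time
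\cite[Theorem~5]{AFFKK}. If each strategy is independently followed by
zero traders or one, then bounded-error prediction is complete for the
class \bcpp, which contains NP \cite[Theorem~16]{AFFKK}. These theorems
do not say how many traders are needed to make prediction easy. They
also give no easy case for the PI rule, where the limiting argument
breaks down \cite[Section~4.2.2]{AFFKK}. We know of no later work that
settles either point.

This paper extends both theorems until their ranges nearly meet. We
assume that the history is \emph{plausible}, which means that its
probability is at least $m^{-h^2}$. A market almost never produces any
other kind of history (Lemma~\ref{lem-plausible}). For equally likely
strategies and any fixed $\delta\in(0,1)$, the complexity of
bounded-error prediction is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
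Rule & \bcpp-complete (Theorem~\ref{thm-complete})
     & Randomized polynomial time\\
\hline
FI & $h^\delta\le m\le h^{h-h^{4/5}}$
   & $m\ge h^{h+11}$ (Corollary~\ref{cor-FI})\\
PI & $h^\delta\le m\le 2^{h^{1-\delta}}$
   & $m\ge2^{\delta h}$ (Corollary~\ref{cor-PI})\\
\hline
\end{tabular}
\end{center}
The FI algorithm is a fully polynomial approximation scheme that also
allows unequal strategy probabilities, provided that every strategy has
enough traders in expectation (Theorem~\ref{thm-FI}). The PI algorithm
works for all $m\ge h^{20}$, in time $h^{O(h/\log m)}$ times a
polynomial (Theorem~\ref{thm-PI}). Under the randomized Exponential
Time Hypothesis, polynomial time is impossible in the PI model for
nondecreasing $m(h)$ between $h^{20}$ and $2^{o(h)}$, and the order of
our exponent is optimal in this range once $m\ge2^{h^\delta}$
(Theorem~\ref{thm-ETH}).

Thus a market can have far more traders than strategies and still be
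as hard to predict as one with a single trader per strategy. Under the
FI rule this remains so with $(0.99h)^h$ traders, even for histories
that satisfy the positive-limit hypothesis of
\cite[Theorem~5]{AFFKK}, while $(1.01h)^h$ traders make prediction
easy. The two price rules, which are equally hard in \cite{AFFKK},
turn out to have different thresholds unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.

Several of our tools come from earlier work. The FI algorithm compares
lattice points with volume, as Kannan and Vempala \cite{KV} do, and it
uses short integer generators of a cone, as in \cite{CGST}. The PI
algorithm splits a reduced lattice basis at its first long
Gram--Schmidt vector, a device used in \cite{ADRS}. The hardness proofs
use a variant of the ill-conditioned matrices of H\aa stad
\cite{Hastad} and of Alon and Vu \cite{AV}. The main new step is to
build a price history around such a matrix so that a discrepancy of
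one trader between two strategies forces a fluctuation larger than
$\sqrt m$ elsewhere. Large fluctuations are unlikely, so single
traders can carry the bits of a computation in an enormous population.

Section~\ref{sec-model} recalls the model. Section~\ref{sec-predict}
defines the prediction problem, gives the algorithms, and proves the
hardness results. Section~\ref{sec-future} lists open problems.

\section{The Market Model}\label{sec-model}

We use the arbitrary-strategies (AS) model of \cite{AFFKK} with
independent traders. Its parameters are the number $m\ge2$ of traders,
a list of $h\ge2$ strategies, positive rational probabilities
$p=(p_1,\ldots,p_h)$ with sum $1$, a price unit $\alpha>0$, and an
initial price $P_0$.

\begin{myrule}{\bf (Choice of Strategies)} \rm
Before trading starts, every trader independently adopts strategy $i$
with probability $p_i$. The \emph{population} $X=(X_1,\ldots,X_h)$
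records how many traders adopt each strategy. The market is
\emph{uniform} if every $p_i$ equals $1/h$.
\end{myrule}

\begin{myrule}{\bf (Orders)} \rm
On day $j\ge1$, each strategy maps $P_0,\ldots,P_{j-1}$ to an order in
$\sss$, meaning sell, hold, or buy. Let $s_j\in\sss^h$ be the vector
of these orders. A strategy is \emph{passive} if its orders do not
depend on the prices.
\end{myrule}

\begin{myrule}{\bf (Prices)} \rm
In an \emph{AS+FI} market, $P_j=P_{j-1}+\alpha\sgn(s_j\cdot X)$. In an
\emph{AS+PI} market, $P_j=P_{j-1}+\alpha\,(s_j\cdot X)$.
\end{myrule}

Different strategies may place the same orders on all the days under
consideration, since they can differ on later days. We write $\one$
for the all-ones vector, $e_j$ for the $j$-th unit vector, and $|y|$
for the Euclidean norm of $y$.

\section{Predicting the Market}\label{sec-predict}

A predictor receives $m$ in binary, $p$, $\alpha$, a history
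$P_0,\ldots,P_{t-1}$, and the order vectors $s_1,\ldots,s_t$ that the
strategies produce on this history. Its task is to estimate
\[
\theta=\Pr[P_t>P_{t-1}\mid P_0,\ldots,P_{t-1}].
\]
Polynomial time means polynomial in the length of this input, and in
particular polynomial in $h$, $t$, and $\log m$.

As observed in \cite[Section~4.2.2]{AFFKK}, an extremely unlikely
history can reveal that all but a few traders are idle, and then the
value of $m$ is irrelevant. We rule this out by a mild condition.

\begin{definition}\rm
A price history is \emph{plausible} if its probability is at least
$m^{-h^2}$.
\end{definition}

A history with positive limiting probability is plausible for all
large $m$. The condition also admits histories whose probability tends
to zero, which are the rule in PI markets.

\begin{lemma}\label{lem-plausible}
With probability at least $1-(m+1)^hm^{-h^2}$, every initial segment
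of the price sequence is plausible.
\end{lemma}
\begin{proof}
If $\Pr[X=x]\ge m^{-h^2}$, then every history produced by $x$ is
plausible. There are at most $(m+1)^h$ other populations.
\end{proof}

Let $m(h)\ge2$ be an integer function computable in time polynomial in
$h$. For either price rule, \emph{bounded prediction with $m(h)$
traders} is the following promise problem.
\begin{itemize}
\item Input: a uniform market with $h$ strategies and $m(h)$ traders,
and a plausible history for which $\theta>2/3$ or $\theta<1/3$.
\item Question: Is $\theta>2/3$?
\end{itemize}
Conditions on $m(h)$ need hold only for large $h$, because finitely
many values of $h$ can be handled by listing all populations.

\subsection{Price Histories as Constraints on a Nearly Gaussian Population}

The next lemma restates \cite[Lemmas~1--4]{AFFKK}. It holds because
each day contributes one constraint, whose coefficient vector is
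$\pm s_j$.

\begin{lemma}\label{lem-constraints}
The populations consistent with a history are those satisfying a
system $Ax>0$, $Bx=0$ in an AS+FI market, and a system $Bx=b$ in an
AS+PI market. Here $A$ and $B$ have entries in $\sss$, and $b$ is
integral. The price rises on day $t$ if and only if $c\cdot X>0$,
where $c=s_t$. Conversely, every such system and every $c\in\sss^h$
arise from $h$ passive strategies and a history. Both translations take
polynomial time.
\end{lemma}

We now fix notation for the rest of the paper. Let $\mu=m\min_ip_i$,
and let $R$ be an integer between $3\sqrt{h^3\ln m}$ and
$4\sqrt{h^3\ln m}$. Put
\[
\|y\|^2=\sum_{i=1}^h\frac{y_i^2}{mp_i},\qquad
\Omega_\rho=\{x\in\RR^h:\|x-mp\|\le\rho\},\qquad
\zeta=\frac{R^3}{\sqrt\mu},
\]
and define the Gaussian weight
\[
\varphi(x)=\kappa\,e^{-\|x-mp\|^2/2},\qquad
\kappa=\sqrt{2\pi m}\,\prod_{i=1}^h(2\pi mp_i)^{-1/2}.
\]

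\begin{lemma}\label{lem-gauss}
Suppose that $\zeta\le1$.
\begin{enumerate}
\item $\Pr[X\notin\Omega_R]\le m^{-2h^2}$.
\item Every $x\in\ZZ^h\cap\Omega_{R+2}$ with $\one\cdot x=m$ satisfies
$\Pr[X=x]=\varphi(x)e^{O(\zeta)}$, with an absolute implied constant.
\end{enumerate}
In a uniform market with $m\ge h^{20}$, we have $\zeta=o(1)$ as
$h\to\infty$. For large $h$, such a market also has
$m^{-h/2}\le\kappa\le1$ and
$\sum_{x\in\ZZ^h\setminus\Omega_R}\varphi(x)\le m^{-2h^2}$.
\end{lemma}
\begin{proof}
If $X\notin\Omega_R$, then $|X_i-mp_i|>R\sqrt{mp_i/h}$ for some $i$,
and this bound is at most $mp_i$. By the Chernoff bound, the event has
probability at most $2he^{-R^2/(3h)}\le2hm^{-3h^2}\le m^{-2h^2}$.

For the second claim, write $x_i=mp_i(1+\xi_i)$. Then
$|\xi_i|\le(R+2)/\sqrt\mu\le1/2$, and Stirling's formula gives
\[
\Pr[X=x]=\kappa\prod_i(1+\xi_i)^{-1/2}\cdot
\exp\Bigl(-\sum_imp_i(1+\xi_i)\ln(1+\xi_i)+O(h/\mu)\Bigr).
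\]
The product is $e^{O(hR/\sqrt\mu)}$, and $h\le R$. In the sum, expand
$(1+\xi)\ln(1+\xi)=\xi+\xi^2/2+O(|\xi|^3)$. The linear terms cancel,
the quadratic terms give $\|x-mp\|^2/2$, and the remainder is
$O((R+2)^3/\sqrt\mu)$.

In the uniform case, $\mu=m/h$ and
$\zeta\le64(\ln m)^{3/2}m^{-1/4}$. The bounds on
$\kappa=\sqrt{2\pi m}\,(2\pi\mu)^{-h/2}$ follow from
$m^{0.95}\le2\pi\mu\le m$. Finally, the tail sum is at most
\[
e^{-R^2/4}\sum_{x\in\ZZ^h}e^{-\|x-mp\|^2/4}
\le m^{-9h^2/4}\bigl(1+\sqrt{4\pi\mu}\bigr)^h\le m^{-2h^2}.
\]
\end{proof}

Thus polynomially many traders already make the weights Gaussian. The
remaining difficulty is that these weights must be summed over the
integer points of a region that may be very thin.

\subsection{The Easy Case: Above the Thresholds}

Section~\ref{sec-FI} shows that slightly more than $h^h$ traders allow
the sum to be replaced by an integral. Section~\ref{sec-PI} shows that
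in a PI market with far fewer traders, integrality matters in only a
few directions.

\subsubsection{An Algorithm for AS+FI Markets}\label{sec-FI}

Let $\epsilon,\eta\in(0,1)$ be an error bound and a failure
probability. In this section $p$ is arbitrary, and we assume
\begin{equation}\label{eq-large}
\mu\ge c_0\,\epsilon^{-2}h^{h+6}(\ln m)^3
\end{equation}
for a sufficiently large absolute constant $c_0$. Let
$\Delta=h^{h/2}$. By Hadamard's inequality, $\Delta$ bounds every minor
of a matrix with $h$ columns and entries in $\sss$. Put
$\rho=h^{3/2}\Delta/\sqrt\mu$. Then (\ref{eq-large}) gives
\begin{equation}\label{eq-small}
\zeta+(R+2)\rho=O(\epsilon/\sqrt{c_0}).
\end{equation}

\begin{lemma}\label{lem-cone}
Assume (\ref{eq-large}). Let
$K=\{x\in\RR^h:A(x-o)>0,\ B(x-o)=0\}$, where $A$ and $B$ have entries
in $\sss$, $\one$ is a row of $B$, and $o$ is a rational vector with
$\one\cdot o=m$. In time polynomial in the input length, $1/\epsilon$,
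and $\log(1/\eta)$, one can compute a number $Z$ such that, with
probability at least $1-\eta$,
\[
(1-\epsilon)\Pr[X\in K\cap\Omega_R]\le Z\le
(1+\epsilon)\Pr[X\in K\cap\Omega_{R+2}].
\]
\end{lemma}
\begin{proof}
Let $V=\ker B$, $d=\dim V$, and $\Lambda=V\cap\ZZ^h$. Linear
programming and the Hermite normal form \cite{Schrijver} let us test
whether $K$ is empty, find a basis of $\Lambda$, and find an integer
point of $o+V$ if one exists. If $K$ is empty or there is no such
point, output $0$. If $d=0$, apply Lemma~\ref{lem-gauss} to the single
point. Otherwise, use the basis as coordinates on $o+V$, so that
$\Lambda$ has covolume $1$, and define
\[
I=\int_{K\cap\Omega_{R+1}}\varphi,\qquad
\Sigma_a=\sum_{x\in\ZZ^h\cap K\cap\Omega_a}\varphi(x).
\]

We first compare the integral with the sums. The cone
$\{y\in V:Ay\ge0\}$ spans $V$, because $K$ is nonempty and open in
$o+V$. Its intersection with any orthant is generated by extreme rays,
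each of which is defined by $h-1$ independent equations with
coefficients in $\sss$. By Cramer's rule, each ray contains a nonzero
integer vector with entries at most $\Delta$ in absolute value. Choose
linearly independent vectors $g_1,\ldots,g_d$ among these, and let
\[
T=\{\lambda_1g_1+\cdots+\lambda_dg_d:0\le\lambda_i<1\}.
\]
Then $K+T\subseteq K$, and $\|y\|\le\rho\le1$ for all $y\in T$. The
volume $D$ of $T$ is the index in $\Lambda$ of the lattice generated by
the $g_i$. For every $z\in o+V$, each of $z+T$ and $z-T$ contains
exactly $D$ integer points. Moreover, if $x,z\in\Omega_{R+2}$ and
$\|x-z\|\le\rho$, then $\varphi(x)\le e^{(R+2)\rho}\varphi(z)$.

The sets $x+T$, for integer $x\in K\cap\Omega_R$, lie in
$K\cap\Omega_{R+1}$ and cover no point more than $D$ times. Hence
$D\Sigma_R\le e^{(R+2)\rho}DI$. The sets $x-T$, for integer
$x\in K\cap\Omega_{R+2}$, cover every point of $K\cap\Omega_{R+1}$
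exactly $D$ times. Hence $DI\le e^{(R+2)\rho}D\Sigma_{R+2}$. By
Lemma~\ref{lem-gauss} and (\ref{eq-small}), it suffices to estimate $I$
with relative error $\epsilon/2$.

Find the point $z_0$ of the closure of $K$ that minimizes
$\|z_0-mp\|$, by convex quadratic programming \cite{KTK}. If
$z_0\notin\Omega_R$, then $0$ is a valid output. Otherwise, find a
rational $y\in V$ with $Ay>0$ and $\|y\|\le1/2$. In our coordinates,
$K\cap\Omega_{R+1}$ contains a ball about $z_0+y$ and lies in another
such ball, and the logarithms of both radii are polynomially bounded.

Let $f(x)=\|x-mp\|^2/2$ and $J=\lceil10(R+1)^4/\epsilon\rceil$. Since
$f$ is convex, so is the set
\[
\{(x,w):x\in K\cap\Omega_{R+1},\ w\in[0,1-f(x)/J]^J\}.
\]
It lies between the products of $K\cap\Omega_{R+1}$ with $[0,1/2]^J$
and with $[0,1]^J$. Its volume is the integral of $(1-f/J)^J$, which is
between $e^{-f-f^2/J}$ and $e^{-f}$. So the volume is within a factor
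$e^{\epsilon/40}$ of $I/\kappa$. We finish by the theorem of Dyer,
Frieze, and Kannan \cite{DFK}: the volume of a convex body, given by a
membership test and inner and outer balls, has a fully polynomial
randomized approximation scheme.
\end{proof}

\begin{theorem}\label{thm-FI}
Assume (\ref{eq-large}), and let the history be plausible. Under
either price rule, one can compute a number $\tilde\theta$ such that,
with probability at least $1-\eta$,
\[
(1-\epsilon)\theta-m^{-h^2}\le\tilde\theta\le(1+\epsilon)\theta.
\]
The running time is polynomial in the input length, $1/\epsilon$, and
$\log(1/\eta)$.
\end{theorem}
{\it Remark.} Unlike \cite[Theorem~5]{AFFKK}, this theorem treats $h$
as part of the input and estimates the probability for the actual
number of traders. It also allows days on which buyers and sellers
exactly balance.

\begin{proof}
Let $S$ be the set of real vectors with $\one\cdot x=m$ that satisfy
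the constraints of the history, either with or without the further
constraint $c\cdot x>0$. We claim that in polynomial time we can either
certify that $S\cap\Omega_{R+2}$ is empty, or find a set $K$ as in
Lemma~\ref{lem-cone} that agrees with $S$ on $\Omega_{R+2}$.

Under the PI rule, the history defines an affine space, which has the
required form. If $c\cdot x$ is constant on this space, the further
constraint is redundant or infeasible. If not, choose $o$ in the space
with $c\cdot o=0$.

Under the FI rule, let $a$ be the coefficient vector of one day's
constraint. By the Cauchy--Schwarz inequality,
$|a\cdot(x-mp)|\le(R+2)\sqrt m$ on $\Omega_{R+2}$. So if
$|a\cdot p|>(R+2)/\sqrt m$, the constraint either fails throughout
$\Omega_{R+2}$, and we are done, or holds throughout $\Omega_{R+2}$,
and we delete it. Suppose that $\one$ were in the span of the remaining
vectors $a$. By Cramer's rule, it would be a combination of at most $h$
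of them with coefficients at most $\Delta$ in absolute value. This
would give
\[
1=\one\cdot p\le h\Delta(R+2)/\sqrt m\le(R+2)\rho,
\]
contrary to (\ref{eq-small}). So we can find a rational $o$ with
$\one\cdot o=m$ and $a\cdot o=0$ for all remaining $a$. This proves the
claim.

Apply Lemma~\ref{lem-cone} with error $\epsilon'=\epsilon/10$ and
failure probability $\eta/2$, enlarging $c_0$ accordingly, or take
$Z=0$ in the empty case. By Lemma~\ref{lem-gauss},
\[
(1-\epsilon')\bigl(\Pr[X\in S]-m^{-2h^2}\bigr)\le Z\le
(1+\epsilon')\Pr[X\in S].
\]
Let $\tilde\theta$ be the estimate with the further constraint divided
by the estimate without it. Since the history is plausible,
\[
\frac{1-\epsilon'}{1+\epsilon'}\,\bigl(\theta-m^{-h^2}\bigr)
\le\tilde\theta\le
\frac{(1+\epsilon')\,\theta}{(1-\epsilon')(1-m^{-h^2})}.
\]
The theorem follows, because (\ref{eq-large}) implies
$m^{-h^2}\le\epsilon'$.
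\end{proof}

\begin{corollary}\label{cor-FI}
If $m(h)\ge h^{h+11}$, then bounded prediction with $m(h)$ traders
takes randomized polynomial time in the AS+FI model.
\end{corollary}
\begin{proof}
Take $\epsilon=1/10$. Condition (\ref{eq-large}) reads
$m/(\ln m)^3\ge100c_0h^{h+7}$. For large $h$, it holds at $m=h^{h+11}$
and therefore for all larger $m$.
\end{proof}

\subsubsection{An Algorithm for AS+PI Markets with Fewer Traders}\label{sec-PI}

We use two known lattice algorithms. The stated times omit a factor
polynomial in the input length, and irrational parameters are rounded
to polynomially many bits.
\begin{description}
\item[L1] Given an integer $\beta\ge2$ and a rational lattice of rank
at most $h$, one can find in time $2^{O(\beta)}$ a nonzero vector at
most $h^{2h/\beta}$ times as long as the shortest one. For rank at most
$2\beta$, this is the exact algorithm of Micciancio and Voulgaris
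\cite{MV}. For larger rank, it is slide reduction \cite{GN,ALNS} with
that algorithm as a subroutine.
\item[L2] Fix $\epsilon>0$. Given any translate of a rational lattice
of rank $n$ and any $\mu>0$, one can sample in time $2^{O(n)}$, within
total variation distance $\epsilon$, from the distribution proportional
to $e^{-|y|^2/(2\mu)}$ on that translate. This combines the
rank-preserving reduction of Stephens-Davidowitz \cite{SD} to the
closest vector problem with the algorithm of \cite{MV} for that
problem.
\end{description}

\begin{theorem}\label{thm-PI}
Fix $\epsilon>0$. Consider a plausible history of a uniform AS+PI
market with $m\ge h^{20}$ and $h$ sufficiently large. With probability
at least $3/4$, one can estimate $\theta$ within additive error
$\epsilon$ in time $h^{O(h/\log m)}$ times a polynomial in the input
length.
\end{theorem}
\begin{proof}
Add the equation $\one\cdot x=m$ to the system $Bx=b$. Its integer
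solutions form a coset $x_0+\Lambda$ of $\Lambda=\ker B\cap\ZZ^h$, and
we can compute $x_0$ and a basis of $\Lambda$. By
Lemma~\ref{lem-gauss} and plausibility, the conditional distribution of
$X$ is within total variation distance $o(1)$ of the distribution
proportional to $\varphi$ on this coset. A constant number of
approximate samples suffices to estimate $\theta$. So, with
$y_0=x_0-\mu\one$, we need to sample $y\in y_0+\Lambda$ with
probability nearly proportional to $e^{-|y|^2/(2\mu)}$.

The integer points of a rational subspace and those of its orthogonal
complement form lattices with equal determinants. Applying Hadamard's
inequality to a maximal independent set of rows of $B$, we obtain
$\det\Lambda\le h^{h/2}$.

Let $\beta=\lceil16h\ln h/\ln m\rceil+1$, so that the approximation
factor in L1 is at most $m^{1/8}$. We construct vectors
$b_1,b_2,\ldots\in\Lambda$ as follows. Suppose that $b_1,\ldots,b_j$
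have been chosen. Let $U$ be their span, and let $\Lambda'$ be the
orthogonal projection of $\Lambda$ onto $U^\perp$. Stop if
$\Lambda'=\{0\}$. Otherwise, apply L1 to $\Lambda'$ and divide the
result by an integer to make it primitive. Stop if its length exceeds
$m^{1/4}$. If it does not, call it $b^*_{j+1}$ and lift it to
$b_{j+1}\in\Lambda$. We size-reduce each lift against the earlier ones,
so all numbers have polynomially many bits.

When the process stops, $b_1,\ldots,b_j$ is a basis of $\Lambda\cap U$
with Gram--Schmidt vectors $b_i^*$ of length at most $m^{1/4}$. Let $n$
be the rank of $\Lambda'$. Every nonzero vector of $\Lambda'$ is longer
than $m^{1/8}$. An integer lattice has determinant at least $1$, so
$\det\Lambda'=\det\Lambda/\det(\Lambda\cap U)\le h^{h/2}$. If $n>0$,
Minkowski's theorem now gives $m^{1/8}\le\sqrt h\,h^{h/(2n)}$. Since
$\sqrt h\le m^{1/40}$, we conclude that
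\[
n\le5h\ln h/\ln m.
\]

Use L2 to sample a point of the projection of $y_0+\Lambda$ onto
$U^\perp$, and lift it to a point $y\in y_0+\Lambda$. Then apply
Klein's procedure \cite{Klein,GPV}: for $i=j,j-1,\ldots,1$, add to $y$
an integer multiple of $b_i$, chosen with probability proportional to
$e^{-q^2/(2\mu)}$, where $q$ is the length of the resulting component
of $y$ along $b_i^*$. This step does not change the components fixed
earlier. Put $\sigma_i=\sqrt\mu/|b_i^*|\ge h$. For some real $\xi$
depending on the earlier choices, the normalizing sum of the step is
\[
\sum_{a\in\ZZ}e^{-(a-\xi)^2/(2\sigma_i^2)}
=\sqrt{2\pi}\,\sigma_i\,\bigl(1+O(2^{-h})\bigr),
\]
by Poisson summation, uniformly in $\xi$. The unnormalized weights of
all the choices, including the first, multiply to $e^{-|y|^2/(2\mu)}$.
So the output has the desired distribution, up to the error of L2 and a
further $o(1)$. The time is $2^{O(\beta+n)}$ times a polynomial.
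\end{proof}

\begin{corollary}\label{cor-PI}
If $m(h)\ge2^{\delta h}$ for a fixed $\delta>0$, then bounded
prediction with $m(h)$ traders takes randomized polynomial time in the
AS+PI model.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm-PI} with $\epsilon=1/10$. Here
$h^{O(h/\log m)}=h^{O(1/\delta)}$.
\end{proof}

\subsection{The Hard Case: Below the Thresholds}

The reduction in \cite{AFFKK} stores one bit in each $X_i$. That is no
longer possible, since $X_i$ now fluctuates by about $\sqrt{m/h}$. We
store bits in differences $X_i-X_j$ instead, and arrange that values
other than the intended ones are very unlikely.
Section~\ref{sec-amp} builds the device that achieves this, and
Section~\ref{sec-circuits} uses it to encode circuits. The hardness
theorems follow in Sections~\ref{sec-complete} and~\ref{sec-ETH}.

\subsubsection{Amplifiers}\label{sec-amp}

\begin{definition}\rm
An \emph{amplifier} of size $N$ is an $(N-1)\times N$ matrix $E$ with
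entries in $\sss$ such that $E\one=0$ and $E\ZZ^N=\ZZ^{N-1}$. Let $v_j$
be the unique real vector with $Ev_j=e_j$ and $\one\cdot v_j=0$. The
\emph{gain} of $E$ is $\Gamma=\max_j|v_j|$. We order the rows so that
$|v_1|=\Gamma$.
\end{definition}

The next lemma adapts the construction of H\aa stad \cite{Hastad} and
Alon and Vu \cite{AV}, to whom the ordering of subsets and the
recurrence along it are due. We give a full proof because we need
determinant $\pm1$ and an inverse of adjustable size.

\begin{lemma}\label{lem-matrix}
Let $k=2^r$ be sufficiently large, and let $T$ be an integer with
$1\le T\le k^{k/2}2^{-k^{2/3}}$. In time polynomial in $k$, one can
construct a $k\times k$ matrix $F$ with entries in $\sss$ and
determinant $\pm1$ such that the largest absolute value of an entry of
$F^{-1}$ lies in $[T,k^4T]$.
\end{lemma}
\begin{proof}
List the subsets of $\{1,\ldots,r\}$ as $a_1,\ldots,a_k$, in
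nondecreasing order of size, so that $|a_i\setminus a_{i+1}|\le1$ for
all $i$. To do so, list the sets of each size in revolving-door order
\cite{NW}, in which consecutive sets differ by one exchange. Then
relabel the elements in each list so that its first set contains the
last set of the preceding list.

Take one variable $f_b$ for each subset $b$, and define the linear
forms
\[
G(a)=\sum_{b\supseteq a}f_b,\qquad
H(a)=\sum_b(-1)^{|a\setminus b|}f_b.
\]
Expanding $(-1)^{|a\setminus b|}=\prod_{j\in a}(2[j\in b]-1)$ gives
\begin{equation}\label{eq-H}
H(a)=\sum_{a'\subseteq a}(-1)^{|a\setminus a'|}\,2^{|a'|}\,G(a').
\end{equation}
Call $G(a_{i+1})-G(a_i)+H(a_i)$ the $i$-th \emph{link}. Its
coefficients lie in $\sss$. Indeed, if $f_b$ has coefficient $-1$ in
$G(a_{i+1})-G(a_i)$, then $a_i\subseteq b$, so its coefficient in
$H(a_i)$ is $+1$. If it has coefficient $+1$, then
$|a_i\setminus b|=1$, so its coefficient in $H(a_i)$ is $-1$.

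Let $i_0$ be the first index with $|a_{i_0}|=4$. Let $G$ be the matrix
whose $i$-th row is $G(a_i)$. It is triangular with unit diagonal, and
by inclusion--exclusion its inverse has entries in $\sss$. For
$i_0\le j\le k$, form $F_j$ from $G$ by replacing row $i+1$ with the
$i$-th link for each $i$ with $i_0\le i<j$. By (\ref{eq-H}),
$F_j=L_jG$, where $L_j$ is a lower triangular integer matrix with unit
diagonal and entries at most $k$ in absolute value. So $\det F_j=\pm1$.

Let $\gamma_j$ be the largest absolute value of an entry of
$L_j^{-1}$. The corresponding quantity for $F_j^{-1}$ lies in
$[\gamma_j/k,k\gamma_j]$. We have $\gamma_{i_0}=1$. The matrices
$L_j^{-1}$ and $L_{j+1}^{-1}$ differ only in row $j+1$, and forward
substitution gives $\gamma_{j+1}\le k^2\gamma_j$. So if
$\gamma_k\ge kT$, the first $j$ with $\gamma_j\ge kT$ has
$\gamma_j\le k^3T$, and we can take $F=F_j$.

It remains to bound $\gamma_k$ from below. Solve $L_kg=e_{i_0}$, so
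that $g_i=0$ for $i<i_0$ and $g_{i_0}=1$. Put $w_i=2^{|a_i|}$ and
$\sigma_i=\sum_{l<i}|g_l|$. For $i_0\le i<k$, (\ref{eq-H}) gives
\[
|g_{i+1}|\ge(w_i-1)|g_i|-(w_i/2)\,\sigma_i.
\]
We show by induction that $\sigma_i\le8|g_i|/w_i$. This holds at
$i_0$. If it holds at $i$, then $|g_{i+1}|\ge(w_i-5)|g_i|$. Since
$w_i\ge16$ and $w_{i+1}\le2w_i$, it follows that
\[
\sigma_{i+1}\le\frac{1+8/w_i}{w_i-5}\,|g_{i+1}|
\le\frac4{w_i}\,|g_{i+1}|\le\frac8{w_{i+1}}\,|g_{i+1}|.
\]
Consequently,
\[
\gamma_k\ge|g_k|\ge\prod_{i=i_0}^{k-1}(w_i-5)
\ge\prod_{i=i_0}^{k-1}w_ie^{-10/w_i}.
\]
Over all $k$ indices, $\prod_iw_i=k^{k/2}$ and
$\sum_i1/w_i=(3/2)^r\le k^{0.6}$. The omitted factors $w_i$ multiply to
$2^{O(r^3)}$. Hence $\gamma_k\ge k^{k/2}2^{-O(k^{0.6})}\ge kT$ for
large $k$.
\end{proof}

We must also make the row sums zero. Replacing each variable by a
difference of two would double the size and so halve the exponent of
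the FI threshold. We flip the signs of columns instead.

\begin{lemma}\label{lem-amp}
Let $k$ be a sufficiently large power of $2$, and let $W$ be an integer
with $k^{20}\le W\le k^k4^{-k^{2/3}}$. In time polynomial in $k$, one
can construct an amplifier of size $N\in[k,k+3k^{3/4}]$ and gain
$\Gamma\ge4$, and an integer $\ell=O(\log k)$, such that $2^\ell\ge N$
and $M=2^\ell\Gamma$ satisfies $W\le M^2\le4W$.
\end{lemma}
\begin{proof}
Take $F$ from Lemma~\ref{lem-matrix} with
$T=\lfloor\sqrt W/k^9\rfloor\ge k$. If the columns of $F$ are
multiplied by independent random signs, the fourth powers of the row
sums have expected total at most $3k^3$. The method of conditional
expectations \cite{AS} finds, in polynomial time, signs for which the
total is at most $3k^3$. These signs preserve the conclusions of
Lemma~\ref{lem-matrix}. So we may assume that each row sum $r_j$ of $F$
satisfies $|r_j|\le q$, where $q=\lceil2k^{3/4}\rceil$.

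Use the $N=k+q+1$ variables $f_1,\ldots,f_k,z_0,\ldots,z_q$. The rows
of $E$ are the forms
\[
(Ff)_j-\sgn(r_j)(z_1+\cdots+z_{|r_j|})\quad(1\le j\le k),
\qquad z_i-z_0\quad(1\le i\le q).
\]
Each has coefficient sum zero. Once we set $z_0=0$, any integer values
of these forms determine unique integer values of the variables. So $E$
is an amplifier.

If the values of the forms make up a unit vector, this solution has
$z_i\in\{0,1\}$ and $Ff\in\sss^k$. Its entries are thus at most $k^5T$
in absolute value, and $\Gamma\le k^6T\le\sqrt W/k^3$. For one such
unit vector, $z=0$ and $f$ is a column of $F^{-1}$ with an entry of
absolute value at least $T$. Two coordinates then differ by at least
$T$, so $\Gamma\ge T/2\ge4$. Let $\ell$ be the least integer with
$4^\ell\Gamma^2\ge W$. Then $M^2\le4W$ and $k^3\le2^\ell\le8k^9$.
\end{proof}

\subsubsection{Reductions from Circuits to Large Markets}\label{sec-circuits}

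A \emph{conditional circuit} of size $n$ is a circuit of two-input NOR
gates with $n$ wires, counting inputs and gate outputs. It has two
designated wires $C_0$ and $C_1$, and at least one input $\omega$ with
$C_0(\omega)=1$. Its \emph{value} is $\Pr[C_1=1\mid C_0=1]$ for a
uniformly random input. A uniform market with passive strategies,
together with a history, \emph{simulates} the circuit if the history is
plausible and $\theta$ is within $1/100$ of this value.

In this section, $h$ is sufficiently large, $m\ge h^{20}$, and
$W=m\lceil\log_2m\rceil$. Thus $m\ln m\le W\le2m\ln m$. We partition
the strategies into \emph{groups}, at least one of which is a
singleton. The \emph{spread} $Q(x)$ of a vector $x\in\ZZ^h$ is the sum
of the squared distances of its coordinates from the means of their
groups. We use groups of three kinds.
\begin{itemize}
\item A \emph{pair} $\{i,j\}$ represents the integer variable
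$u=x_i-x_j$. It contributes $u^2/2$ to the spread.
\item A \emph{block} has $N$ coordinates $y$, to which an amplifier $E$
is applied. It contributes $\bigl|\sum_j(Ey)_jv_j\bigr|^2$.
\item A \emph{singleton} occurs in no constraint and contributes $0$.
\end{itemize}
A \emph{shift} adds the same integer to all the coordinates of one
group. Shifts change neither the pair variables nor the vectors $Ey$.

\begin{lemma}\label{lem-select}
Let $S\subseteq\ZZ^h$ be the set of all integer solutions of the
constraints of a history, with no condition on signs or on the total.
Let $S_0\subseteq S$ be invariant under shifts. Suppose that the
following hold for a conditional circuit and a number $Q_0\le hW/2$.
\begin{enumerate}
\item Some $x\in S_0$ has $Q(x)\le Q_0$, and every $x\in S\setminus S_0$
has $Q(x)\ge Q_0+4W$.
\item $S_0$ is the disjoint union of sets $S_\omega$, one for each
input $\omega$ with $C_0(\omega)=1$, and any two of them are related by
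a permutation of the coordinates.
\item For $x\in S_\omega$, we have $c\cdot x>0$ if and only if
$C_1(\omega)=1$.
\end{enumerate}
Then the uniform market with this history simulates the circuit.
\end{lemma}
\begin{proof}
Start from $x\in S_0$ with $Q(x)\le Q_0$. Shift every group except one
singleton so that its mean is within $1$ of $\mu$. Then shift that
singleton to make the total $m$. The resulting $x^*\in S_0$ has
$|x^*-\mu\one|^2\le Q_0+h^2$. Since $Q_0/\mu\le h^2\ln m$, it lies in
$\Omega_R$. By Lemma~\ref{lem-gauss},
\[
\Pr[X\in S_0]\ge\Pr[X=x^*]\ge\kappa\,e^{-Q_0/(2\mu)-1}
\ge m^{-h/2-h^2/2}/e\ge m^{-h^2}.
\]
So the history is plausible.

Every $x$ satisfies $|x-\mu\one|^2\ge Q(x)$, and
$4W/(2\mu)\ge2h\ln m$. Hence each population in
$(S\setminus S_0)\cap\Omega_R$ has probability at most
$\kappa\,e^{-Q_0/(2\mu)+1}m^{-2h}$. There are at most $(m+1)^h$
populations, so
\[
\frac{\Pr[X\in S\setminus S_0]}{\Pr[X\in S_0]}
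\le e^2(m+1)^hm^{-2h}+m^{-h^2}\le\frac1{100}.
\]
The distribution of $X$ is invariant under permutations of the
coordinates, so the sets $S_\omega$ are equally likely. Therefore
$\Pr[c\cdot X>0\mid X\in S_0]$ is exactly the value of the circuit.
\end{proof}

Under the FI rule, one amplifier is enough to control the whole
circuit, so it can use almost all the strategies.

\begin{lemma}\label{lem-FI}
Let $k$ be a sufficiently large power of $2$, and suppose that
\[
k+4k^{3/4}\le h\le k+5k^{3/4},\qquad h^{20}\le m\le h^{h-h^{4/5}}.
\]
Any conditional circuit of size $n\le\sqrt k$ is simulated by an AS+FI
market with $h$ strategies and $m$ traders, constructible in time
polynomial in $h$. The price changes on every day of the history. If
the strategies are kept fixed and the number of traders tends to
infinity, the probability of the history has a positive limit.
\end{lemma}
\begin{proof}
We have $\ln W\le(h-h^{4/5})\ln h+O(\ln h)$ and
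$k\ln k\ge h\ln h-O(h^{3/4}\ln h)$. So Lemma~\ref{lem-amp} applies and
provides $E$, $N$, $\Gamma$, $\ell$, and $M$. Use one block $y$, and
pairs for the variables $u_1,u_2$, for $d_0,\ldots,d_\ell$, and for two
variables $z_w,\bar z_w$ per wire $w$. This takes
$k+3k^{3/4}+O(\sqrt k)<h$ strategies. The others are singletons. Impose
the following constraints, of which those for gates come from
\cite[Lemma~6]{AFFKK}.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
Purpose & Constraints & Range\\
\hline
units & $u_i>0$ & $i=1,2$\\
doubling & $d_j>u_1+u_2+d_0+\cdots+d_{j-1}$ & $0\le j\le\ell$\\
amplifier & $-u_i<(Ey-d_\ell e_1)_j<u_i$ & $i=1,2$; $1\le j<N$\\
bits & $z_w+u_1>0$,\quad $\bar z_w+u_1>0$, & each wire $w$\\
 & $0<z_w+\bar z_w<u_1+u_2$ & \\
gates & $z_a+z_w<u_1+u_2$,\quad $z_b+z_w<u_1+u_2$, & $w=\mathrm{NOR}(a,b)$\\
 & $z_a+z_b+z_w>0$ & \\
condition & $z_{C_0}>0$ & \\
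\hline
\end{tabular}
\end{center}
If $a=b$, omit $z_b$ from the last gate constraint. Define $c$ by
$c\cdot x=z_{C_1}-\bar z_{C_1}$. The constraints form a system $Ax>0$
with entries in $\sss$, so Lemma~\ref{lem-constraints} turns them into
a history in which the price changes every day.

Let $S_0$ consist of the integer solutions with $u_1=u_2=1$. For these,
the bit constraints say that $\{z_w,\bar z_w\}=\{0,1\}$. The gate and
condition constraints then say that the $z_w$ are the wire values for
an input $\omega$ with $C_0(\omega)=1$. This defines the sets
$S_\omega$. To map $S_\omega$ onto $S_{\omega'}$, exchange the pairs for
$z_w$ and $\bar z_w$ at every wire where the two computations differ.
Thus conditions 2 and 3 of Lemma~\ref{lem-select} hold.

For condition 1, note that $S_0$ has a member with $d_j=3\cdot2^j$ and
$Ey=d_\ell e_1$. Since $4^\ell\le M^2/16$, its spread is at most
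\[
9M^2+6\cdot4^\ell+(n+2)/2\le10M^2.
\]
Now take any integer solution, and let $u=\min(u_1,u_2)$. The doubling
constraints give $d_\ell\ge2^\ell(u_1+u_2+1)$ by induction. Every entry
of $Ey-d_\ell e_1$ is at most $u-1$ in absolute value. Since
$2^\ell\ge N$,
\[
\Bigl|\sum_j(Ey)_jv_j\Bigr|\ge\bigl(d_\ell-N(u-1)\bigr)\Gamma
\ge\bigl(\max(u_1,u_2)+2\bigr)M.
\]
Outside $S_0$, the spread is therefore at least $16M^2$. So condition 1
holds with $Q_0=10M^2\le40W\le hW/2$.

Finally, $A\one=0$, so the event $AX>0$ depends only on the direction
of $X-\mu\one$. By the central limit theorem, its probability tends to
the measure of a nonempty open polyhedral cone in $\one^\perp$ under a
nondegenerate Gaussian distribution on that space. This measure is
positive.
\end{proof}

Under the PI rule we have only equations, and we give each bit its own
amplifiers. Representing a bit by an odd integer of least absolute
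value is a familiar device from hardness proofs for the closest vector
problem \cite{MG}.

\begin{lemma}\label{lem-PI}
There is an absolute constant $c_1>0$ with the following property. If
$h$ is sufficiently large and $m\ge h^{20}$, then any conditional
circuit of size $n\le c_1h\ln\ln m/\ln m$ is simulated by an AS+PI
market with $h$ strategies and $m$ traders, constructible in time
polynomial in $h$ and $\log m$.
\end{lemma}
\begin{proof}
Let $k$ be the least power of $2$ with $k^k4^{-k^{2/3}}\ge W$. Then
$k=\Theta(\ln m/\ln\ln m)$ and $k^{20}\le W$, so Lemma~\ref{lem-amp}
applies. We use one bit for each wire, and two more bits $w',w''$ for
each gate $w$ with distinct inputs. Let $n'\le3n$ be the number of
bits.

Each bit has its own pairs for variables $z,\bar z,d_0,\ldots,d_\ell$
and its own two blocks $y,\bar y$. These are subject to
\begin{gather*}
z+\bar z=1,\qquad
d_j=z-\bar z+d_0+\cdots+d_{j-1}\quad(0\le j\le\ell),\\
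Ey=d_\ell e_1,\qquad E\bar y=-d_\ell e_1.
\end{gather*}
The bits use $O(nk)$ strategies in all, which is less than $h$ if $c_1$
is small enough. The others are singletons. For a gate
$w=\mathrm{NOR}(a,b)$ with $a\ne b$, impose
\[
\bar z_a+\bar z_b=z_w+z_{w'}+z_{w''},\qquad z_w=z_{w'}.
\]
If $a=b$, impose $z_w=\bar z_a$ instead. Finally, impose $z_{C_0}=1$,
and let $c\cdot x=z_{C_1}-\bar z_{C_1}$. By
Lemma~\ref{lem-constraints}, these equations describe a history.

Let $S_0$ consist of the integer solutions in which every $z$ is $0$ or
$1$. For such values, the gate equations force $z_w$ to be the correct
output and determine $z_{w'}$ and $z_{w''}$. So $S_0$ splits into sets
$S_\omega$, each with its own fixed values of the bits. A bit can be
flipped by permuting coordinates: exchange the pairs for $z$ and
$\bar z$, exchange the blocks $y$ and $\bar y$, and exchange the two
members of each pair $d_j$. Thus conditions 2 and 3 of
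Lemma~\ref{lem-select} hold.

In any integer solution, the number $\xi=z-\bar z$ of each bit is odd,
and $d_j=2^j\xi$. The bit contributes $1/4+\lambda\xi^2$ to the spread,
where
\[
\lambda=\frac14+\frac{4^{\ell+1}-1}6+2M^2.
\]
The set $S_0$ is nonempty, because $E\ZZ^N=\ZZ^{N-1}$. Its members have
spread $Q_0=n'(1/4+\lambda)\le12n'W$. This is at most $hW/2$, since
each bit uses more than $24$ strategies. A solution outside $S_0$ has
$\xi^2\ge9$ for some bit, so its spread is at least
$Q_0+8\lambda\ge Q_0+4W$. This gives condition 1.
\end{proof}

\subsubsection{Bounded Prediction Remains \bcpp-complete}\label{sec-complete}

A \bcpp{} machine \cite{AFFKK} is a polynomial-time probabilistic
machine that may accept, reject, or abstain. On each legal input, it
must answer with positive probability, and its answer must be correct
with conditional probability at least a fixed constant greater than
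$1/2$. Since prediction is a promise problem, we use the promise
version of this class, with deterministic polynomial-time many-one
reductions. The class coincides with the earlier class
$\mathrm{BPP}_{\mathrm{path}}$ of Han, Hemaspaandra, and Thierauf
\cite{HHT} (see \cite{Aaronson}). They showed that it contains
$\mathrm{P}^{\mathrm{NP}[\log]}$ and lies in
$\mathrm{BPP}^{\mathrm{NP}}$.

\begin{theorem}\label{thm-complete}
Fix $\delta\in(0,1)$. Bounded prediction with $m(h)$ traders is
\bcpp-complete
\begin{enumerate}
\item in the AS+FI model, if $h^\delta\le m(h)\le h^{h-h^{4/5}}$, and
\item in the AS+PI model, if $h^\delta\le m(h)\le2^{h^{1-\delta}}$.
\end{enumerate}
Hardness holds for passive strategies. In the AS+FI model, it holds
even for histories in which the price changes every day and whose
probability has a positive limit as the number of traders grows.
\end{theorem}
\begin{proof}
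We first prove membership. If $m<h^{20}$, the machine draws each
trader's strategy using $\lceil\log_2h\rceil$ random bits. It abstains
if an index is out of range or the population is inconsistent with the
history. Otherwise, it accepts if the price rises and rejects if not.

If $m\ge h^{20}$, the machine draws a vector $x$ of $h$ random integers
of $\lceil\log_2(m+1)\rceil$ bits each. It abstains unless
$\one\cdot x=m$, $x\in\Omega_R$, and $x$ is consistent with the
history. It then continues with probability within one percent of
$e^{-\|x-mp\|^2/2}$ and abstains otherwise, which takes $O(R^2)$ random
bits. Finally, it accepts if $c\cdot x>0$ and rejects if not. By
Lemma~\ref{lem-gauss} and plausibility, its conditional acceptance
probability is within $1/10$ of $\theta$ for large $h$.

For hardness, take a \bcpp{} machine and an input. Reduce the
conditional error to $1/4$ by \cite[Theorem~15]{AFFKK}. Convert the
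computation to a conditional circuit whose inputs are the random bits,
with $C_0$ indicating that the machine answers and $C_1$ that it
accepts. Its value is at least $3/4$ on positive instances and at most
$1/4$ on negative ones. We may assume that its size $n$ is large. It
suffices to simulate this circuit with $h$ strategies and $m(h)$
traders, for some $h$ polynomial in $n$.

If $h_0$ divides $h$, a simulation with $h_0$ strategies and $m$
traders yields one with $h$ strategies and $m$ traders. Indeed,
replacing each strategy by $h/h_0$ copies leaves the price process
unchanged, and $m^{-h_0^2}\ge m^{-h^2}$. Let
$a=\lceil20/\delta\rceil$.

For the FI rule, let $k_0$ be the least power of $2$ that is at least
$n^2$, and let $h_0=\lceil k_0+4k_0^{3/4}\rceil$. Let $k$ be the least
power of $2$ that is at least $h_0^a$, and choose a multiple $h$ of
$h_0$ in $[k+4k^{3/4},k+5k^{3/4}]$. If $m(h)\ge h^{20}$, apply
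Lemma~\ref{lem-FI} with $h$ strategies. Otherwise,
$h_0^{20}\le m(h)\le h_0^{O(a)}$, so we can apply it with $h_0$
strategies and make copies.

For the PI rule, let $h_0=n^2$ and $h=h_0^a$. If $m(h)\ge h^{20}$, then
Lemma~\ref{lem-PI} applies with $h$ strategies, because
$h/\ln m(h)\ge h^\delta\ge n^{40}$. Otherwise,
$h_0^{20}\le m(h)\le h_0^{20a}$, so it applies with $h_0$ strategies,
and again we make copies.
\end{proof}

\subsubsection{A Matching Conditional Lower Bound for AS+PI Markets}\label{sec-ETH}

The randomized Exponential Time Hypothesis asserts that, for some
$\epsilon>0$, no bounded-error algorithm decides 3SAT on $n$ variables
in time $O(2^{\epsilon n})$. By the sparsification lemma \cite{IPZ}, it
rules out time $2^{o(n)}$ even when $n$ counts variables and clauses
together.

\begin{theorem}\label{thm-ETH}
Assume the randomized Exponential Time Hypothesis. Let $m(h)\ge h^{20}$
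be nondecreasing, with $\log m(h)=o(h)$, and put
$\nu(h)=h\ln\ln m(h)/\ln m(h)$. Then bounded prediction with $m(h)$
traders in the AS+PI model has no randomized algorithm whose time is
$2^{o(\nu(h))}$ times a polynomial in the input length. In particular,
it has no randomized polynomial-time algorithm.
\end{theorem}
{\it Remark.} If also $m(h)\ge2^{h^\delta}$ for a fixed $\delta>0$,
then $\nu(h)=\Theta(h\log h/\log m)$. In this range, the exponent in
Theorem~\ref{thm-PI} is optimal up to a constant factor under the
hypothesis.

\begin{proof}
If $\ln m\le\sqrt h$, then $\nu(h)\ge\sqrt h$. Otherwise,
$\nu(h)\ge h\ln h/(2\ln m)$. Hence $\nu(h)/\log h\to\infty$. Since
$m(h)$ is nondecreasing, we also have $\nu(h)\le2\nu(h-1)$ for large
$h$.

Given a 3CNF formula $\psi$, add two input bits $b_1,b_2$. Let
$C_1=b_1\vee b_2$. Let $C_0$ be true when $\psi\wedge C_1$ holds or all
the inputs are zero. The size $n$ of this conditional circuit is linear
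in the number of variables and clauses. Its value is at least $3/4$ if
$\psi$ is satisfiable, and is $0$ if not.

Find the least sufficiently large $h$ with $c_1\nu(h)\ge n$, by trying
each value in turn. Then $\nu(h)=O(n)$, so $h=2^{o(n)}$.
Lemma~\ref{lem-PI} produces a simulating market in time $2^{o(n)}$. An
algorithm as in the statement would therefore decide $\psi$ in time
$2^{o(n)}$.
\end{proof}

\section{Future Research Directions}\label{sec-future}

Our hardness results concern the worst case over plausible histories.
They do not show that a history drawn from the market itself is usually
hard to extend. The thresholds for that average-case problem may be
much lower, and it would be interesting to determine them under
cryptographic assumptions.

For the FI rule, the threshold is determined up to a factor
$2^{o(h)}$, but the window between $h^{h-h^{4/5}}$ and $h^{h+11}$
remains open. The FI lower bound also relies on days when almost every
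strategy trades. One could ask how the threshold changes when only a
few strategies trade on each day, or when all strategies are drawn from
a natural family such as momentum and contrarian rules.

\end{document}
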